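# Constant, Logarithmic or Linear: How Assortment Bandits Depend on the Number of Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In an assortment bandit, a player repeatedly offers at most $K$ of $N$ candidate items and learns from the user's choices. Under the multinomial logit (MNL) model, the regret over $T$ rounds is of order $\sqrt{NT}$ in general, but is free of $N$ when utilities are linear in item features. We determine what can happen between these two cases, for every family of choice models. For all but at most two accuracies $\epsilon$, the number of rounds needed to reach average regret $\epsilon$ is $\Theta(1)$, $\Theta(\log N)$ or $\Omega(N)$. Two combinatorial parameters decide which case holds. We also prove that, in any regret bound, $N$ can be replaced by $\tilde O(K^2T)$ at the price of a factor $O(K\log N\log^2T)$. Finally, for MNL with any scale-invariant utility class, a regret of $\tilde O(N^\alpha\sqrt T)$ with $\alpha<1/2$ at one capacity implies a regret of $\tilde O(\sqrt T)$ at all capacities.

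## 1 Introduction

In a stochastic multi-armed bandit with $N$ unrelated arms, the player must try most arms before it can exploit any of them. The same difficulty arises in sequential subset selection, where the player offers several items and the user chooses at most one. Under the MNL choice model the minimax regret is $\tilde\Theta(\sqrt{NT})$ for $K\le N/4$ [Agrawal et al., 2019; Chen and Wang, 2018]. This guarantee is vacuous when there are more items than users.

Ou et al. [2018] showed that structure can remove the difficulty. If item utilities are linear in $d$ features, the regret is $\tilde O(dK\sqrt T)$ on every candidate set. They proposed extending this to other choice models. Later work has treated further models one at a time, which leaves two general questions. Which structural assumptions make the regret free of $N$? If an assumption falls short of that, what dependence on $N$ can it give?

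In this paper we answer these questions for arbitrary families of choice models. We keep one feature of the guarantee of Ou et al.: it must hold for every candidate set. Our main finding is that any difficulty beyond a factor $\log N$ is already present on a small candidate set. The contributions are as follows.

- **Three regimes (Theorem 1).** At fixed capacity and accuracy, the learning time is $\Theta(1)$, $\Theta(\log N)$ or $\Omega(N)$, apart from two critical accuracies. Rates such as $\log\log N$, $\log^2N$ and $\sqrt N$ do not occur. We characterize each regime, and we determine the $N$-free learning time up to a polynomial.
- **Only about $T$ items matter (Theorem 2).** The minimax regret on $N$ items is controlled by the minimax regret on $\tilde O(K^2T)$ items. The size of the model family does not enter.
- **No exponent between $0$ and $1/2$ (Theorem 3).** For MNL with any scale-invariant utility class, any polynomial saving in $N$ over $\sqrt{NT}$ implies regret $\sqrt T\,\mathrm{polylog}(NT)$, uniformly in $K$.

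These results are statistical. We make no claim of computational efficiency.

Section 2 reviews related work. Sections 3 and 4 give the formulation and the algorithms, and Section 5 contains the analysis. Section 6 gives examples and Section 7 concludes.

## 2 Related Work

Feature-based MNL bandits have mostly been studied with bounded log-linear utilities. Known rates include $\tilde O(d\sqrt T)$ [Chen et al., 2020; Lee and Oh, 2024] and rates of the type $\sqrt{dT\log N}$ [Oh and Iyengar, 2021; Zhang et al., 2026]. Zhang and Luo [2024] allow general utility classes and changing contexts, with bounds that are polynomial in $N$ and $K$. Chen et al. [2021] study nested logit without features.

General bandit theory usually fixes one set of arms. The upper bounds of Amin et al. [2011] and Foster et al. [2021] involve the logarithm of the size of the model class. Hanneke and Wang [2024] and Chen et al. [2024] characterize learnability by a covering quantity, with an exponential gap between the bounds for general classes. Hanneke and Wang show that every complexity inside this gap occurs. Brukhim et al. [2025] show that no combinatorial dimension characterizes bandit learnability. We obtain both a gap theorem and a combinatorial characterization because we take the worst case over candidate sets.

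The closest results in spirit concern the identification of a binary function, where query complexity is either logarithmic or linear [Moshkov, 2005; Hanneke and Yang, 2015]. Those arguments count the functions in the class. They do not extend to arbitrary choice models, since optimizing can be easy when identifying the model is hard.

We use several known tools. The entropy of the optimal action serves as a potential, as in Russo and Van Roy [2016], and we combine it with the minimax theorem, as in Bubeck et al. [2015]. Zhou et al. [2025] also shortlist sampled optimal actions. Our leave-one-out count follows Gärtner and Welzl [2001], and Lemma 3 uses sample compression [Littlestone and Warmuth, 1986]. For Theorem 3 we adapt the value star number of Foster et al. [2020], the counting argument of Alon et al. [1997], and feel-good Thompson sampling [Zhang, 2022; Zhang and Luo, 2024].

## 3 Problem Formulation

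Let $\mathcal U$ be a set of items, possibly infinite. Item $i$ has a known reward $r_i\in[0,1]$, and the no-choice option $0$ has reward $0$. Fix a capacity $K$. A *choice model* $f$ has a domain in $\mathcal U$. To each subset $S$ of its domain with $|S|\le K$, it assigns a distribution $p_f(\cdot\mid S)$ on $S\cup\{0\}$. A *family* $\mathcal F$ is any set of choice models. Features and substitution patterns enter only through $\mathcal F$.

For a finite candidate set $\mathcal S\subseteq\mathcal U$, let $\mathcal C(\mathcal S)=\{S\subseteq\mathcal S:|S|\le K\}$. Let $\mathcal F(\mathcal S)$ be the set of models in $\mathcal F$ whose domain contains $\mathcal S$. Put
$$R(S,f)=\sum_{i\in S}r_i\,p_f(i\mid S),\qquad R^*(\mathcal S,f)=\max_{S\in\mathcal C(\mathcal S)}R(S,f).$$
The player knows $\mathcal F$, $\mathcal S$ and $T$. In round $t$ it offers $S_t\in\mathcal C(\mathcal S)$ and observes $c_t\sim p_f(\cdot\mid S_t)$, where $f$ is unknown. The minimax regret and the *learning time* are
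$$\mathrm{Reg}(N,T)=\sup_{|\mathcal S|\le N}\ \inf_{\text{policy}}\ \sup_{f\in\mathcal F(\mathcal S)}\mathbb E\sum_{t=1}^T\big(R^*(\mathcal S,f)-R(S_t,f)\big),$$
$$\tau_\epsilon(N)=\min\{T\ge1:\mathrm{Reg}(N,T)\le\epsilon T\}.$$
Empty suprema are $0$. Treating each subset as an arm shows that $\tau_\epsilon(N)$ is finite. Restarting gives $\mathrm{Reg}(N,T)\le\epsilon T+\tau_\epsilon(N)$. So a regret bound that is $o(T)$ and free of $N$ exists exactly when $\tau_\epsilon(\infty):=\sup_N\tau_\epsilon(N)$ is finite for all $\epsilon>0$.

We use the following *minimax principle*. Consider finitely many deterministic policies and a bounded loss. Suppose that for every finitely supported prior, some mixture of the policies has expected loss at most $\ell$. Then a single mixture has expected loss at most $\ell$ under every model. This is von Neumann's theorem combined with compactness of the simplex. Compactness also shows that minimax policies exist.

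The next definition describes the two obstacles to learning.

**Definition 1.** Consider subsets $Z_1,\dots,Z_m$ of size at most $K$ and models $f_1,\dots,f_m\in\mathcal F(\bigcup_jZ_j)$. Write $U_{-i}=\bigcup_{j\ne i}Z_j$. They form a system of *$\epsilon$-needles* if
$$R(Z_i,f_i)>R^*(U_{-i},f_i)+\epsilon\qquad\text{for all }i.$$
The system is *hidden* if some choice model $f_0$, not necessarily in $\mathcal F$, satisfies
$$\mathrm{TV}\big(p_{f_i}(\cdot\mid S),\,p_{f_0}(\cdot\mid S)\big)\le1/m\qquad\text{for all }i\text{ and all }S\in\mathcal C(U_{-i}).$$
Let $\mathrm{nd}(\epsilon)$ and $\mathrm{hd}(\epsilon)$ be the suprema of the sizes of needle systems and hidden needle systems, respectively.

Here TV is total variation distance. Both properties pass to subsystems. Both numbers are nonincreasing in $\epsilon$, and $\mathrm{hd}\le\mathrm{nd}$.

**MNL families.** Let $\mathcal V$ be a class of real functions on a feature space $\mathcal X$. An item has any feature $x_i\in\mathcal X$ and any reward, and copies are allowed. Each $v\in\mathcal V$ defines a model on the items with $v_i:=v(x_i)\in[0,1]$, namely
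$$p_v(i\mid S)=\frac{v_i}{W(S,v)},\qquad W(S,v)=1+\sum_{j\in S}v_j.$$
We write $\mathrm{Reg}_K$ for the minimax regret of this family at capacity $K$. Only Theorem 3 and its lemmas use the following assumption, which says that the utility of the no-choice option is unknown.

**Assumption 1.** If $v\in\mathcal V$ and $a>0$, then $av\in\mathcal V$.

**Definition 2.** A *star* of size $m$ and contrast $\rho>0$ consists of points $x_j\in\mathcal X$, numbers $b_j\ge0$, and functions $v^i\in\mathcal V$ that are nonnegative at these points, for $i,j\le m$. The numbers $u_{ij}=\sqrt{v^i(x_j)}$ must satisfy, for all $i$,
$$\tfrac12\le u_{ii}\le1,\qquad\rho\le u_{ii}-b_i\le2\rho,\qquad\sum_{j\ne i}(u_{ij}-b_j)^2\le\rho^2.$$
Let $\mathrm{st}(\delta)$ be the supremum of the sizes of stars with contrast at least $\delta$, or $1$ if there is none.

## 4 Algorithm

Fix a candidate set $\mathcal S$ with at most $N$ items. For each model $f$, fix an inclusion-minimal optimal subset $S_f$.

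### 4.1 Shortlist Sampling

By the minimax principle, we may design policies for a known, finitely supported prior.

> **Algorithm 1 (Shortlist Sampling).** Inputs: a prior on $\mathcal F(\mathcal S)$, a list size $m$, and an experiment. In each epoch:
> 1. Draw $m$ independent models from the current posterior. Let $Z_1,\dots,Z_m$ be their optimal subsets.
> 2. Run the experiment on the shortlist $U=Z_1\cup\dots\cup Z_m$.
> 3. Update the posterior.

We use two experiments.

- A *survey* offers every $S\in\mathcal C(U)$ exactly $b$ times. It records the table $\hat p_U$ of empirical choice distributions.
- A *trial* has a target $z$, a slack $B$ and a length $k\le T_0$. It runs the first $k$ rounds of a minimax policy for candidate set $U$ and horizon $T_0$. It *aborts* as soon as the reward collected in its first $t$ rounds is below $zt-B$. Otherwise it *passes*.

Let $Z=S_f$ be the optimal subset of the true model. Let $I_l$ be the mutual information between $Z$ and everything generated in epoch $l$, computed under the posterior at the start of that epoch. The chain rule gives
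$$\mathbb E\sum_lI_l\le\log|\mathcal C(\mathcal S)|\le H:=K\log(N+1).\tag{1}$$

### 4.2 Optimistic Sampling for MNL

For $T\ge2$, put $L=\lceil\log_2(KT^2)\rceil$ and $\delta=2^{-L}$. Identify each model with its utility vector on $\mathcal S$. Let $\mathcal G$ be a maximal set of these vectors with pairwise distances $\|\sqrt v-\sqrt w\|_\infty>\delta$.

> **Algorithm 2.** Input: $\lambda\in(0,1]$. In round $t$, draw $v\in\mathcal G$ with probability proportional to
> $$\exp\big(\lambda(t-1)R(S_v,v)\big)\prod_{l<t}p_v(c_l\mid S_l)^{1/2},$$
> and offer $S_v$. If all weights vanish, offer any subset.

## 5 Regret Analysis

We state the three theorems first. Below, $C$, $C_0$ and $c$ are absolute positive constants. Define
$$\epsilon_{\rm lin}=\sup\{\epsilon>0:\mathrm{hd}(\epsilon)=\infty\}\ \le\ \epsilon_{\log}=\sup\{\epsilon>0:\mathrm{nd}(\epsilon)=\infty\}.$$

**Theorem 1.** Fix any family $\mathcal F$, capacity $K$ and $\epsilon\in(0,1)$. As $N\to\infty$,
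$$\tau_\epsilon(N)=\begin{cases}\Theta(1),&\epsilon>\epsilon_{\log},\\ \Theta(\log N),&\epsilon_{\rm lin}<\epsilon<\epsilon_{\log},\\ \Omega(N),&\epsilon<\epsilon_{\rm lin}.\end{cases}$$
Moreover,
$$\tau_{\epsilon/2}(\infty)\ge\max\Big\{\frac{\mathrm{hd}(\epsilon)}{2K+2},\ \frac{\log(\mathrm{nd}(\epsilon)/2)}{\log(K+1)}\Big\},$$
$$\tau_{3\epsilon}(\infty)\le\Big(\frac{K(\mathrm{hd}(\epsilon)+2)}{\epsilon}\Big)^{CK}\log(\mathrm{nd}(\epsilon)+2).$$

In particular, sublinear regret free of $N$ is possible if and only if $\mathrm{nd}(\epsilon)<\infty$ for all $\epsilon>0$. The next theorem also preserves the rate in $T$.

**Theorem 2.** For any family, any $K,N\ge1$ and any integers $2\le T_0\le T$, put $N_0=K\lceil C_0KT_0\log(KT_0)\rceil$. Then
$$\mathrm{Reg}(N,T)\le C\Big(K\log(2N)\log^2T+\frac T{T_0}\Big)\Big(\mathrm{Reg}(N_0,T_0)+\sqrt{T_0\log T}\Big).$$

For example, fix $K$ and take $T_0\approx T/\log N$. Any bound $\tilde O(N^\alpha T^\beta)$ with $1/2\le\alpha+\beta<1$ then implies the bound $T^{\alpha+\beta}(\log N)^{1-\alpha-\beta}\,\mathrm{polylog}(T)$.

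In the last theorem, $\mathrm{polylog}(x)$ means $A\log^p(2x)$. The constants $A,p$ depend only on $\mathcal V$, and in (a) also on $K$ and $\alpha$.

**Theorem 3.** For an MNL family satisfying Assumption 1, the following are equivalent.

- (a) For some $K$ and some $\alpha<1/2$, $\mathrm{Reg}_K(N,T)\le N^\alpha\sqrt T\,\mathrm{polylog}(NT)$ for all $N,T$.
- (b) $\mathrm{st}(\rho)\le\mathrm{polylog}(1/\rho)$ for all $\rho\in(0,1]$.
- (c) $\mathrm{Reg}_K(N,T)\le\sqrt T\,\mathrm{polylog}(NT)$ for all $K,N,T$.
- (d) $\mathrm{Reg}_K(N,T)\le\sqrt{KT\log(2N)}\,\mathrm{polylog}(KT)$ for all $K,N,T$.

The analysis has four steps. We first show that needles force regret. We then show that, without large hidden needle systems, a survey either contains a good subset or reveals information about $Z$. A similar statement for trials gives Theorem 2. Finally we specialize to MNL.

### 5.1 Analysis of Needles

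**Lemma 1.** A system of $m$ $\epsilon$-needles implies
$$\mathrm{Reg}(mK,T)\ge\epsilon T\big(1-(K+1)^T/m\big).$$
If the system is hidden, then
$$\mathrm{Reg}(mK,T)\ge\epsilon T\big(1-(K+1)T/m\big).$$

*Proof.* Let $\mathcal S=\bigcup_jZ_j$ and $P_i=\mathcal S\setminus U_{-i}$. The sets $P_i$ are disjoint, so an offered subset meets at most $K$ of them. Under $f_i$, every subset that avoids $P_i$ loses more than $\epsilon$. Draw $i$ uniformly. It suffices to consider a deterministic policy.

Its decision tree has at most $\sum_{t<T}(K+1)^t\le(K+1)^T/K$ nodes. So at most $(K+1)^T$ of the sets $P_i$ are met anywhere in the tree. This proves the first bound.

For the second, a run under $f_0$ meets at most $KT$ of the sets $P_i$. Couple the runs under $f_0$ and $f_i$ until $P_i$ is first met. They diverge before then with probability at most $T/m$. Hence the probability of meeting $P_i$ under $f_i$, averaged over $i$, is at most $(K+1)T/m$. ∎

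### 5.2 Analysis of Shortlists

Consider one epoch of Algorithm 1 with any prior, and let $I$ be its information. Say that the shortlist *misses* if $R(Z,f)>R^*(U,f)+\epsilon$. Call a survey *accurate* if every empirical distribution is within $1/(2m)$ of the true one in total variation.

**Lemma 2.**

(i) $\mathbb P(\text{miss})\le\mathrm{nd}(\epsilon)/m$.

(ii) If the experiment is a survey that is accurate with probability at least $1-\gamma$, then
$$\mathbb P(\text{miss})\le\gamma+2\,\mathrm{hd}(\epsilon)/m+I.$$

*Proof.* (i) The $m$ sampled models and the true model are i.i.d. Index them by $1,\dots,m+1$. The indices with $R(Z_i,f_i)>R^*(U_{-i},f_i)+\epsilon$ form a needle system, so there are at most $\mathrm{nd}(\epsilon)$ of them. The claim follows by symmetry.

(ii) Consider triples $(\zeta,U,q)$, where $\zeta\in\mathcal C(\mathcal S)$, $U\subseteq\mathcal S$, and $q$ is a table of distributions indexed by $\mathcal C(U)$. Let $G$ be the set of triples for which some $g\in\mathcal F(\mathcal S)$ satisfies
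$$R(\zeta,g)>R^*(U,g)+\epsilon\quad\text{and}\quad\max_{S\in\mathcal C(U)}\mathrm{TV}\big(p_g(\cdot\mid S),q(S)\big)\le\frac1{2m}.$$
Let $P$ be the law of $(Z,U,\hat p_U)$. Taking $g=f$ shows that $P(G)\ge\mathbb P(\text{miss})-\gamma$.

Let $Q$ be the law of $(Z_{m+1},U,\hat p_U)$, where $Z_{m+1}$ is a copy of $Z$ that is independent of everything else. Then $\mathrm{KL}(P\|Q)=I(Z;U,\hat p_U)\le I$.

To bound $Q(G)$, generate an empirical distribution $\hat p(S)$ from the true model for every $S\in\mathcal C(\mathcal S)$. This full table is independent of $Z_1,\dots,Z_{m+1}$. The indices with $(Z_i,U_{-i},\hat p_{U_{-i}})\in G$, together with their models $g$, form a hidden needle system with $f_0=\hat p$. There are at most $\mathrm{hd}(\epsilon)$ of them, so $Q(G)\le\mathrm{hd}(\epsilon)/m$ by symmetry. The Donsker–Varadhan inequality now gives
$$P(G)\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q\,e^{\mathbf 1_G}\le I+2Q(G).\qquad∎$$

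**Proof of Theorem 1.** *Lower bounds.* Suppose that $\epsilon<\epsilon'$ and that there is a system of $m$ $\epsilon'$-needles. By Lemma 1, $T=\tau_\epsilon(mK)$ satisfies $(K+1)^T\ge(1-\epsilon/\epsilon')m$. If the system is hidden, then $(K+1)T\ge(1-\epsilon/\epsilon')m$. Taking $\epsilon'$ below the relevant threshold and $m=\lfloor N/K\rfloor$ gives the asymptotic lower bounds. Taking accuracies in ratio $1/2$ gives the bound on $\tau_{\epsilon/2}(\infty)$.

*Logarithmic upper bound.* Suppose that $\mathrm{hd}(\epsilon)<\infty$, and let $\gamma\in(0,1)$. Set
$$m=\Big\lceil\frac{2\,\mathrm{hd}(\epsilon)+1}\gamma\Big\rceil,\quad A=(mK+1)^K,\quad b=\Big\lceil2m^2\log\frac{2^{K+1}A}\gamma\Big\rceil,\quad J=\Big\lceil\frac H\gamma\Big\rceil.$$
A survey covers at most $A$ subsets, each with at most $2^{K+1}$ outcome events. By Hoeffding's inequality it is accurate with probability at least $1-\gamma$.

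Run $J$ survey epochs and select one of them uniformly at random. By (1) and Lemma 2(ii), its shortlist misses with probability at most $3\gamma$. Its empirically best subset therefore has expected loss at most $\epsilon+3\gamma+\gamma+1/m\le\epsilon+5\gamma$. Offer this subset until round $\lceil JAb/\gamma\rceil$. The surveys occupy at most a fraction $\gamma$ of this horizon. The minimax principle yields
$$\tau_{\epsilon+6\gamma}(N)\le\lceil JAb/\gamma\rceil\le\Big(\frac{K(\mathrm{hd}(\epsilon)+2)}\gamma\Big)^{CK}\log(N+1).\tag{2}$$

*Constant upper bound.* Suppose that $\mathrm{nd}(\epsilon)<\infty$, and put $m=\lceil(\mathrm{nd}(\epsilon)+1)/\gamma\rceil$. Draw one shortlist and run a minimax policy on it. Lemma 2(i) and the minimax principle give $\mathrm{Reg}(N,T)\le\mathrm{Reg}(mK,T)+(\epsilon+\gamma)T$ for all $N$. Hence, for every $\epsilon'>0$,
$$\tau_{\epsilon+\gamma+\epsilon'}(\infty)\le\tau_{\epsilon'}(mK).\tag{3}$$

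Since $\gamma$ and $\epsilon'$ can be arbitrarily small, (2) gives $O(\log N)$ at every accuracy above $\epsilon_{\rm lin}$, and (3) gives $O(1)$ at every accuracy above $\epsilon_{\log}$. Combining (2) and (3) with $\gamma=\epsilon/7$ and $\epsilon'=\epsilon+6\gamma$ gives the bound on $\tau_{3\epsilon}(\infty)$. ∎

### 5.3 Upper Bound of Regret

We now use trials, with
$$m=\lceil C_0KT_0\log(KT_0)\rceil,\qquad B=16\,\mathrm{Reg}(mK,T_0)+\sqrt{2T_0\log T}.$$
Within a trial, call $\sum_{l\le t}(r_{c_l}-R(S_l,f))$ the *noise*. By the maximal Azuma–Hoeffding inequality, the noise ever exceeds $\sqrt{2T_0\log T}$ with probability at most $T^{-4}\le1/16$. The same holds for its negative.

If $R^*(U,f)\ge z$, a trial aborts with probability at most $1/8$. Indeed, by Markov's inequality, $\sum_l(R^*(U,f)-R(S_l,f))$ exceeds $16\,\mathrm{Reg}(mK,T_0)$ with probability at most $1/16$.

The next lemma shows that a trial is useful even when the shortlist contains no good subset. An abort is evidence against the listed subsets. The trial is too short to fit the particular list, so it must also be evidence against much of the prior.

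**Lemma 3.** Suppose that $R^*(\mathcal S,f)\ge z$ for every $f$ in the support of the prior. If $C_0$ is large enough, one trial epoch satisfies $2\,\mathbb P(\text{pass})+I\ge1$.

*Proof.* For a transcript $y=((S_1,c_1),\dots,(S_t,c_t))$, put
$$q_f(y)=\prod_{l\le t}p_f(c_l\mid S_l),\qquad q_\zeta(y)=\mathbb E[q_f(y)\mid Z=\zeta],\qquad q(y)=\mathbb E\,q_f(y).$$
When $q(y)>0$, define
$$\phi_y(\zeta)=\min\{1,\,q_\zeta(y)/q(y)\},\qquad\bar\phi_y=\sum_\zeta\mathbb P(Z=\zeta)\,\phi_y(\zeta).$$
Let $\omega$ consist of the list and the policy's internal randomness. It is independent of $f$. Given $\omega$, each complete transcript consistent with the policy has probability $q_f(y)$ under $f$.

Let $Y$ be the observed transcript. By Bayes' rule, $1-\bar\phi_Y$ is the total variation distance between the prior and the posterior of $Z$. Pinsker's and Jensen's inequalities give
$$\mathbb E[1-\bar\phi_Y]\le\sqrt{I/2}.\tag{4}$$

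Let $\mathcal A(\omega)$ be the set of aborted transcripts consistent with $\omega$. Every model in the support with $S_f=Z_j$ has $R^*(U,f)\ge z$. Hence $\mathbb E\sum_{y\in\mathcal A(\omega)}q_{Z_j}(y)\le1/8$ for each $j$. Since $q(y)\phi_y(\zeta)\le q_\zeta(y)$, we obtain
$$\mathbb E\Big[\mathbf 1_{\rm abort}\,\frac1m\sum_{j=1}^m\phi_Y(Z_j)\Big]\le\frac18.\tag{5}$$

We next compare the average in (5) with $\bar\phi_Y$. Order the items of $\mathcal S$. Encode a transcript on $U$ by naming each offered item as "the $a$-th item of $Z_j$", and each choice by its position in the offered subset. There are at most $(2mK)^{3KT_0}$ codes with at most $T_0$ rounds, including the empty code.

A fixed code refers to at most $KT_0$ list entries. Given these entries, its transcript $y$ is fixed and the other entries are still i.i.d. Define
$$X=\frac1m\sum_{j\text{ not referred to}}\big(\bar\phi_y-\phi_y(Z_j)\big),$$
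with $X=0$ if the code is invalid or $q(y)=0$. The empty code also has $X=0$. Hoeffding's lemma gives $\mathbb Ee^{\lambda X}\le e^{\lambda^2/(8m)}$ for all $\lambda$. The standard bound on a maximum of sub-Gaussian variables, applied to all codes, gives
$$\mathbb E\Big(\bar\phi_Y-\frac1m\sum_j\phi_Y(Z_j)\Big)_+\le\frac{KT_0}m+\sqrt{\frac{3KT_0\log(2mK)}{2m}}\le\frac18\tag{6}$$
when $C_0$ is large.

By (4), (5) and (6), $\mathbb P(\text{abort})\le\frac14+\sqrt{I/2}\le\frac12+\frac I2$. ∎

**Proof of Theorem 2.** *A test for one target.* Fix $z$, $k$ and a prior as in Lemma 3. Run trial epochs until one passes, up to $J=\lceil2(H+2)\rceil$ epochs. Sum Lemma 3 over the epochs that take place. At most one of them passes, so by (1) their expected number is at most $2+H$. Thus all $J$ trials abort with probability at most $1/2$.

Apply the minimax principle to policies that make at most $J$ runs of length at most $k$ under the same abort rule. We still call these runs trials. We obtain one policy that passes with probability at least $1/2$ under every $f$ with $R^*(\mathcal S,f)\ge z$. Repeat it up to $\lceil2\log_2T\rceil$ times, stopping at a pass, and call the result $\mathrm{Test}(z,k)$. It uses $O(J\log T)$ trials. If $R^*(\mathcal S,f)\ge z$, it passes with probability at least $1-T^{-2}$.

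*Searching for the target.* Keep an interval $[z_-,z_+]$, initially $[0,1]$. Also keep a distribution over subsets, initially concentrated on the empty set. While $w=z_+-z_->8B/T_0$, run $\mathrm{Test}(z,k)$ with $z$ the midpoint and $k=\lceil8B/w\rceil\le T_0$.

- If a trial passes, set $z_-=z-w/4$ and store the empirical distribution of the subsets it offered.
- Otherwise, set $z_+=z$.

When the loop ends, sample from the stored distribution. Stop after $T$ rounds in total.

Except with probability $3/T$, no test with $z\le R^*(\mathcal S,f)$ fails, and the noise stays within $\pm B$ in every trial. Assume this event. The subsets of a passing trial then have mean expected reward at least $z-2B/k\ge z-w/4$. So the stored distribution always earns at least $z_-$, and $R^*(\mathcal S,f)\le z_+$.

A trial lasting $t\le k$ rounds collects at least $z(t-1)-B$. Its regret is therefore at most $kw/2+1+2B\le8B$, since $B\ge1$. Each test multiplies $w$ by at most $3/4$, so there are $O(\log T)$ tests. The final stage loses at most $8B/T_0$ per round. The expected regret is thus at most $O(BJ\log^2T)+8BT/T_0+3$, as claimed. ∎

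### 5.4 Analysis of MNL Utilities

In this subsection Assumption 1 holds. We use $L$, $\delta$ and $\mathcal G$ from Section 4.2, and put $s=\mathrm{st}(1/(4KT^2))\ge\mathrm{st}(\delta/2)$. For the upper bounds we may assume that $s$ is finite. Let
$$D_S(v,w)=1-\sum_{i\in S\cup\{0\}}\sqrt{p_v(i\mid S)\,p_w(i\mid S)}$$
be the squared Hellinger distance, so that $\mathrm{TV}\le\sqrt{2D_S}$. With $\kappa=\sqrt{W(S,w)/W(S,v)}$,
$$2D_S(v,w)=\frac{(\kappa-1)^2+\sum_{i\in S}(\kappa\sqrt{v_i}-\sqrt{w_i})^2}{W(S,w)}\le\sum_{i\in S}(\sqrt{v_i}-\sqrt{w_i})^2.\tag{7}$$
The inequality holds because $\sqrt{p_v(\cdot\mid S)}$ is the Euclidean projection of $(1,(\sqrt{v_i})_{i\in S})$ onto the unit ball, and projection is nonexpansive. The next three lemmas are proved in Appendix A.

**Lemma 4.** $\log|\mathcal G|\le CsL^2\log^2(N/\delta)$.

**Lemma 5.** Let $w\in[0,1]^{\mathcal S}$, and let $v,v'$ be i.i.d. with values in $\mathcal G$. With $\Gamma=64L^3\sqrt s$,
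$$\mathbb E\big[R(S_v,v)-R(S_v,w)\big]\le\Gamma\sqrt{\mathbb E\,D_{S_{v'}}(v,w)}+10KL^2\delta.$$

**Lemma 6.** Suppose there is a star of size $m\ge15360$ and contrast $\rho$. Then for every $K$, $\mathrm{Reg}_K(mK,T)\ge c\sqrt{mT}$ at $T=\lfloor m/(768\rho^2)\rfloor$.

Lemmas 4 and 5 give the following upper bound.

**Lemma 7.** For a suitable $\lambda$, the regret of Algorithm 2 is
$$O\big(L^3\sqrt{sT\log(2|\mathcal G|)}\big)=O\big(s\sqrt T\log^5(NKT)\big).$$

*Proof.* First let the true vector $w$ lie in $\mathcal G$. Put $\Delta_v=R(S_v,v)-R(S_w,w)$ and
$$\Phi_t=\sum_{v\in\mathcal G}e^{\lambda t\Delta_v}\prod_{l\le t}\Big(\frac{p_v(c_l\mid S_l)}{p_w(c_l\mid S_l)}\Big)^{1/2}.$$
Then $\Phi_0=|\mathcal G|$ and $\Phi_T\ge1$. Let $\mathbb E_t$ denote expectation given the past. Let $v,v'$ be independent draws from the sampling distribution of round $t$, and put $\bar D_t=\mathbb E_tD_{S_{v'}}(v,w)$. Since $|\lambda\Delta_v|\le1$,
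$$\mathbb E_t\log\frac{\Phi_t}{\Phi_{t-1}}\le\mathbb E_t\big[e^{\lambda\Delta_v}(1-D_{S_{v'}}(v,w))\big]-1\le\lambda\,\mathbb E_t\Delta_v+\lambda^2-\frac{\bar D_t}e.$$
The regret of round $t$ is $\mathbb E_t[-\Delta_v+R(S_v,v)-R(S_v,w)]$. Sum over $t$, apply Lemma 5, and use $\Gamma\sqrt D-D/(e\lambda)\le e\lambda\Gamma^2/4$. The total regret is at most
$$\frac{\log|\mathcal G|}\lambda+\lambda\Gamma^2T+10L^2.$$
Take $\lambda=\sqrt{\log(2|\mathcal G|)/(\Gamma^2T)}$. If this exceeds $1$, the trivial bound $T$ suffices.

An arbitrary true vector is within $\delta$ of some $w\in\mathcal G$ in the metric defining $\mathcal G$. By (7), their choice distributions are within $\sqrt K\delta\le T^{-2}$ in total variation. So their regrets differ by at most $2$. Lemma 4 gives the second form of the bound. ∎

**Proof of Theorem 3.** Assume (a). By Lemma 6, every star of size $m\ge15360$ and contrast $\rho$ satisfies
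$$c\,m^{1/2-\alpha}\le AK^\alpha\log^p(2Km^2/\rho^2).$$
This forces $m\le\mathrm{polylog}(1/\rho)$, which is (b).

Lemma 7 shows that (b) implies (c), because we may assume $K\le N$.

To derive (d) from (c), apply Theorem 2 with $T_0=\lceil T/(K\log2N)\rceil$. The cases $N=1$ and $T\le K\log2N$ are trivial.

Finally, (d) implies (a) with $\alpha=0$. ∎

## 6 Examples

All three regimes occur, already within the MNL model.

**Linear utilities: constant.** Let $v(x)=\theta^\top x$ with $\theta,x\in\mathbb R^d$ and no norm bounds. Two models $f_i,f_j$ in a needle system give rewards that differ by more than $\epsilon$ on $Z_i$ or on $Z_j$. Since $|\partial R/\partial v_l|\le1$, their utility vectors are more than $\epsilon/K$ apart in the sup norm. These vectors lie in a $d$-dimensional section of the unit cube. A volume argument gives $\mathrm{nd}(\epsilon)\le(1+2K/\epsilon)^d$.

Stars are also small. For a star, the matrix $M_{ij}=(u_{ij}^2-b_j^2)/(\rho(2b_j+\rho))$ has rank at most $d+1$. Its diagonal entries are at least $1$, and the off-diagonal part of each row has norm at most $1$. Divide each row by its diagonal entry. The inequality $\operatorname{rank}M\ge(\operatorname{tr}M)^2/\|M\|_F^2$ then gives $m\le2d+2$. The volume argument also gives $\log|\mathcal G|=O(dL)$. So Lemma 7 gives regret $O(d\sqrt T\log^{3.5}(KT))$ in the model of Ou et al. [2018].

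**Finding the right size: logarithmic.** Let $K=1$, and let the items be the integers, each with reward $1$. For an unknown integer $\theta$, item $i$ has utility $0$ if $i<\theta$, utility $1$ if $i=\theta$, and utility $1/3$ if $i>\theta$. The choice probabilities are $0$, $1/2$ and $1/4$. Clearly $\mathrm{nd}(\epsilon)=\infty$ for $\epsilon<1/4$.

In a needle system with items $i_1<\dots<i_m$, model $f_j$ must have $\theta=i_j$ for each $j<m$. If $m\ge4$, then $f_1$ and $f_3$ differ by $1/4$ on item $i_2$. This gives $\mathrm{hd}(\epsilon)\le8$. Hence $\tau_\epsilon(N)=\Theta(\log N)$ for all $\epsilon<1/4$.

**Unbounded log-linear utilities: linear.** Let $v(x)=e^{\theta^\top x}$ on $\mathbb R^2$, with unit rewards. Take $x_j=(a^j,a^{-j})$ and $\theta_i=-(a^{-i},a^i)$. Then $v^i(x_i)=e^{-2}$ and $v^i(x_j)\le e^{-a}$ for $j\ne i$. For any $m$ and large $a$, the singletons are hidden $0.1$-needles, with $f_0$ the user who never chooses. So $\epsilon_{\rm lin}\ge0.1$. Dong et al. [2019] give related lower bounds for logistic bandits.

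**Nested logit.** Suppose utilities are linear and there are finitely many known nests. A nest has weight $(\sum_iv_i)^\gamma$, summed over its offered items, with its own unknown $\gamma\in[\gamma_0,1]$ and $\gamma_0>0$. The reward is uniformly continuous in the utilities and exponents. The packing argument above then gives $\mathrm{nd}(\epsilon)<\infty$, so the learning time is bounded.

Unknown nests change the regime. Let $K=2$, let all utilities and rewards be $1$, and let $\gamma=1/2$. Model $f_i$ puts item $i$ in one nest and all other items in a second. Pair each $i$ with one common extra item. Under $f_i$ this pair earns $2/3$, while subsets avoiding $i$ earn at most $\sqrt2/(1+\sqrt2)<0.59$. These needles are hidden by the model with a single nest, so $\epsilon_{\rm lin}\ge0.07$.

## 7 Conclusion

We classified how the cost of learning an assortment can depend on the number of items. Away from two critical accuracies, every family of choice models has constant, logarithmic or at least linear learning time, and needle systems determine which. Regret on large candidate sets reduces to regret on about $T$ items. For scale-invariant MNL classes, the exponent of $N$ in a $\sqrt T$ bound is $0$ or $1/2$. Our results leave open efficient versions of the algorithms, the behavior at the two critical accuracies, and candidate sets that change over time.

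## A Proof of Lemmas

### A.1 Proof of Lemma 4

For each $v\in\mathcal G$, round the coordinates of $\sqrt v$ down to multiples of $\eta=\delta/(2\sqrt N)$. Any two rounded vectors differ by more than $\delta/2$ in some coordinate.

A *label* is a triple $(j,b,b')$, where $j$ is an item and $b,b'$ are grid values with $b'-b>\delta/2$. The number of labels is $\Lambda\le N(1+1/\eta)^2$. A collection of rounded vectors *shatters* a set of labels with distinct items if it realizes every choice of $b$ or $b'$ on those items.

We claim that any $(2\Lambda)^k$ rounded vectors shatter at least $2^k$ label sets. For $k=0$ they shatter the empty set. For $k\ge1$, split the vectors into pairs, and give each pair a label recording a coordinate where it differs and the two values there. Some label $(j,b,b')$ is used by at least $(2\Lambda)^{k-1}$ pairs. This gives two subcollections, equal to $b$ and to $b'$ at $j$. By induction each shatters at least $2^{k-1}$ label sets, none involving $j$. Every set shattered by both yields one more shattered set, by adding $(j,b,b')$. The claim follows.

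Now take a shattered set with labels $(j,b_j,b'_j)$. For each of its items $j$, choose $v^j\in\mathcal G$ whose rounding is $b'_j$ at $j$ and $b_l$ at each of its other items $l$. Both $\sqrt{v^j(x_j)}$ and $\sqrt{v^j(x_j)}-b_j$ lie in $(\delta/2,1]$. Group the items by the dyadic intervals $(a/2,a]$ and $(h,2h]$ that contain these two numbers. There are at most $(L+1)^2$ groups. Within a group,
$$\sum_{l\ne j}\big(\sqrt{v^j(x_l)}-b_l\big)^2\le N\eta^2\le h^2.$$
So the functions $v^j/a^2$ and the numbers $b_j/a$ form a star of contrast $h/a\ge\delta/2$. A shattered set therefore has at most $s(L+1)^2$ labels.

Hence $|\mathcal G|\ge(2\Lambda)^k$ implies $2^k\le(1+\Lambda)^{s(L+1)^2}$. Since $\log(2\Lambda)=O(\log(N/\delta))$, the lemma follows. ∎

### A.2 Proof of Lemma 5

For $i\in S_v$, put $g_i=r_i-R(S_v,v)$. Then $0\le g_i\le1$, since otherwise removing $i$ would not decrease the reward. Direct calculation gives
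$$\sum_{i\in S_v}g_iv_i=R(S_v,v)\le1,\qquad R(S_v,v)-R(S_v,w)=\sum_{i\in S_v}\frac{g_i(v_i-w_i)}{W(S_v,w)}.\tag{8}$$
Write $e_i(v)=\sqrt{v_i}-\sqrt{w_i}$. Items with $e_i(v)\le\delta$ contribute at most $2K\delta$ to the last sum. Split the others into at most $L^2$ dyadic groups, according to $\sqrt{v_i}\in(a/2,a]$ and $e_i(v)\in(h,2h]$.

Fix $(a,h)$. Put $\mu_v(i)=g_i/W(S_v,w)$ for the items of this group, put $\mu_v(i)=0$ elsewhere, and let $M_v=\sum_i\mu_v(i)$. By (8), $M_v\le4/a^2$ and $M_v\le1/h^2$. The group contributes at most $4ahM_v\le8h\sqrt{M_v}$.

We first show that, for all $v,v'$,
$$\sum_i\mu_{v'}(i)\min\{e_i(v)^2,h^2\}\le16\,D_{S_{v'}}(v,w).\tag{9}$$
Write $W=W(S_{v'},w)$. On the group of $v'$, both $w_i$ and $h^2$ are at most $v'_i$. So (8) gives $\sum_i\mu_{v'}(i)w_i\le1/W$ and $\sum_i\mu_{v'}(i)h^2\le1/W$. Use (7) with $S=S_{v'}$. If $\kappa<1/2$, the right side of (9) is at least $2/W$, which suffices. Otherwise,
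$$e_i(v)^2\le8\big[(\kappa\sqrt{v_i}-\sqrt{w_i})^2+(1-\kappa)^2w_i\big].$$
Multiplying by $\mu_{v'}(i)\le1/W$ and summing proves (9).

Next fix $t>0$ with $q=\mathbb P(h\sqrt{M_v}\ge t)>0$. Draw $2s$ independent pairs $(v^k,i_k)$. Here $v^k$ has the law of $v$ conditioned on $h\sqrt{M_v}\ge t$, and $i_k$ is drawn from $\mu_{v^k}/M_{v^k}$. Consider the indices $k$ with
$$\sum_{l\ne k}\min\{e_{i_l}(v^k)^2,h^2\}<h^2.$$
No term of such a sum is truncated. So these indices form a star of contrast $h/a\ge\delta$, with functions $v^k/a^2$ and numbers $b_k=\sqrt{w_{i_k}}/a$. There are at most $s$ of them, so at least $s$ of the sums are at least $h^2$. Taking expectations gives
$$\mathbb E\min\{e_{i_2}(v^1)^2,h^2\}\ge\frac{h^2}{4s}.$$

Put $\bar D=\mathbb E\,D_{S_{v'}}(v,w)$. Take the expectation of (9), keeping on the left only the event that both $h\sqrt{M_v}$ and $h\sqrt{M_{v'}}$ are at least $t$. This gives
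$$16\bar D\ge q^2\cdot\frac{t^2}{h^2}\cdot\frac{h^2}{4s},$$
so $q\le8\sqrt{s\bar D}/t$. Integrating over $t\in[\delta,1]$ gives $\mathbb E[h\sqrt{M_v}]\le\delta+8L\sqrt{s\bar D}$. Summing over the groups proves the lemma. ∎

### A.3 Proof of Lemma 6

At least half of the indices $j$ satisfy $\sum_{i\ne j}(u_{ij}-b_j)^2\le2\rho^2$. Keep only these $m'\ge m/2$ indices. Put $t_j=b_j+\rho/2$. Then $1/8\le u_{jj}/4\le t_j\le1$.

The candidate set has $K$ copies of each $x_j$, with reward $r_j=z(1+t_j^{-2})\le1$, where $z=1/65$. Model $i$ is $v^i/K$. Its utilities are at most $1/K$, because $u_{ij}\le u_{jj}\le1$. Under this model, with sums over $S$ counting copies,
$$R(S,v^i/K)-z=\frac z{W(S,v^i/K)}\Big(\frac1K\sum_{j\in S}\frac{u_{ij}^2}{t_j^2}-1\Big),\qquad1\le W(S,v^i/K)\le2.$$
Since $u_{ii}\ge t_i+\rho/2$, the $K$ copies of $x_i$ earn at least $z+z\rho/2$.

Let $n_i(S)$ be the number of items $j\in S$ with $u_{ij}>t_j$, divided by $K$. We always have $u_{ij}\le t_j+3\rho/2$ and $u_{ij}\le4t_j$, so $u_{ij}^2/t_j^2\le1+60\rho$. The regret of $S$ under model $i$ is therefore at least
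$$z\rho\big(\tfrac12-60\,n_i(S)\big).\tag{10}$$

Let $w_j=b_j^2/K$ be a reference utility vector. For each kept $j$, at most $8$ indices $i$ have $u_{ij}>t_j$, and $\sum_i(u_{ij}-b_j)^2\le6\rho^2$. With (7), this gives for every $S$
$$\sum_in_i(S)\le8,\qquad\sum_iD_S(v^i/K,w)\le3\rho^2.$$

Fix a policy, and let $E_i$ be the event that
$$\sum_{t\le T}n_i(S_t)\le\frac T{240}\qquad\text{and}\qquad\sum_{t\le T}D_{S_t}(v^i/K,w)\le\frac1{32}.$$
On any history, the first condition fails for at most $1920\le m'/4$ indices. The second fails for at most $96\rho^2T\le m'/4$ indices. So some $i$ has $\mathbb P_w(E_i)\ge1/2$.

For this $i$, stop the interaction just before the second sum would exceed $1/32$. The stopped history determines $E_i$. Its laws under $w$ and under model $i$ have Hellinger affinity at least $1-1/32$. This follows by backward induction from $(1-D)(1-(\beta-D))\ge1-\beta$ for $0\le D\le\beta$, where $\beta$ is the remaining budget. The two laws are therefore within $1/4$ in total variation.

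Thus $E_i$ has probability at least $1/4$ under model $i$. By (10), the regret under this model is at least $z\rho T/16\ge c\sqrt{mT}$. ∎
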